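# NESTED EXTENSIVE 1-MEDIANS AND HYPERCONVEXITY OF PROPER GEODESIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extensive 1-median with radius is a ball that minimizes the price of its radius plus the weighted distances from the customers to the ball. We ask when such a facility can be built in stages, that is, when the optimal balls can be chosen nested as the price falls. Consider a proper geodesic space in which customers may lie at arbitrary points. We prove that a nested choice exists for every finite demand if and only if the space is hyperconvex. Every other proper geodesic space admits a paradox: raising the demand at a single point strictly decreases the optimal radius. Hence the networks with the nestedness property are exactly the trees, and the finite-dimensional normed spaces with it are exactly those whose unit ball is a parallelotope. On general networks, nested facilities can stay within a factor 2 of the optimum at all prices, and we show that no smaller factor can be guaranteed.

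**Keywords:** extensive facility, median problem, nestedness, hyperconvex space, Helly property.

**Mathematics Subject Classification:** 90B85, 90C35, 54E35.

## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

An extensive location problem has the *nestedness property* if an optimal facility can be enlarged to an optimal facility of greater size. The property allows a planner to build in stages, and it underlies several algorithms. For subtrees of a tree network, it was studied by Tamir *et al.* [21] under the centdian objective, and by Puerto and Tamir [17] and Rozanov and Tamir [19] under ordered median objectives. These works fix the space to be a tree and vary the objective.

Nhan, Hung and Nguyen [15] introduced the extensive 1-median problem with radius, where the facility is a ball and each unit of radius has a price. They showed that on a tree every optimal ball contains a classical 1-median [15, Corollary 3.3]. Minimizing their objective over the radius gives the sum of the $k$ largest distances, or its weighted analogue (see Ogryczak and Tamir [16] and Rockafellar and Uryasev [18]). Thus the optimal balls lead from a median to a smallest enclosing ball as the price falls.

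Outside trees, nestedness is known to fail in related models. Lee and Scott [11] imposed it as a constraint on one-class support vector machines. Giliberti *et al.* [6] determined how large a Euclidean ball must be to contain the smallest enclosing balls of a chain of sets. Kozma [10] studied the cost of nestedness for $k$-centers, and Han *et al.* [8] studied how well one point can approximate several $k$-centrum objectives.

In this paper we fix the objective of [15] and ask *which spaces* have nested optimal balls. Among proper geodesic spaces, the answer is the class of hyperconvex, or injective, spaces of Aronszajn and Panitchpakdi [1]. Other descriptions of this class use four balls at a time (Miesch and Pavón [12]) or, for Banach spaces, the Jung constant (Davis [5]). We know of no earlier description by nestedness. The main work is to prove that hyperconvexity is necessary, because we assume neither convexity of the metric nor that shortest paths can be prolonged. We also determine the exact worst-case cost of nestedness on networks.

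### 1.2. PROBLEM SETTING

Throughout, $(X,d)$ is a *proper geodesic space*: its closed balls $B(x,r)$ are compact, and any two points $x,y$ are joined by a path of length $d(x,y)$. Examples are the set $A(G)$ of all points of a finite connected network $G$, and the closed convex subsets of finite-dimensional normed spaces. With $t^+:=\max\{t,0\}$, we have $d(v,B(x,r))=(d(v,x)-r)^+$.

A *demand* is a nonzero function $w:X\to[0,\infty)$ with finite support. The points of the support are the *customers*, and $\mathbf 1_p$ denotes the unit demand at $p$. For a *price* $\alpha>0$, put

$$F_{w,\alpha}(x,r):=\alpha r+\sum_v w_v\,d(v,B(x,r)),\qquad g_w(\alpha):=\min_{x\in X,\ r\ge0}F_{w,\alpha}(x,r).$$

This is the model of [15] with $\beta=1$. The minimum exists because $F_{w,\alpha}(x,r)\ge\min\{\alpha,w_v\}\max\{r,d(v,x)\}$ for each customer $v$. A minimizer $B(x,r)$ is an *extensive 1-median*, and $r$ is then an *optimal radius*. If $r$ is prescribed and only $x$ is optimized, a minimizer is an *$r$-1-median*. The minimizers of $\Phi_w(x):=\sum_v w_vd(v,x)$ are the classical 1-medians.

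Adding two optimality inequalities shows that

$$r\le s\quad\text{if $r$ is optimal at price $\alpha$ and $s$ is optimal at a price $\alpha'<\alpha$.}\tag{1.1}$$

We shall also use that

$$\text{every extensive 1-median contains every customer $v$ with $w_v>\alpha/2$.}\tag{1.2}$$

Indeed, let $d(v,B(x,r))=2t>0$. Move $x$ towards $v$ by $t$ and increase $r$ by $t$. The new ball contains $v$ and the old ball, so the cost falls by at least $(2w_v-\alpha)t$.

The space $X$ is *hyperconvex* if any balls $B(a_i,r_i)$ with $d(a_i,a_j)\le r_i+r_j$ for all $i,j$ have a common point.

We say that $X$ admits a *radius paradox* if there are a price $\alpha$ and demands $w$ and $w'=w+\mu\mathbf 1_p$, with $\mu>0$, such that every optimal radius for $w'$ is smaller than every optimal radius for $w$.

As an illustration, take the cycle $a,m,b,c$ in which the edges at $m$ have length 2 and the edges at $c$ have length 3. Let $w_a=w_b=6$, $w_c=4$, $w_m\in\{1,2\}$ and $\alpha\in\{9,11\}$. By (1.2), an optimal ball contains the arc $B(m,2)$ or the arc $B(c,3)$. A further unit of radius saves at most 8, so the ball is one of these two arcs. Their costs are $2\alpha+12$ and $3\alpha+2w_m$.

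For $w_m=1$, the optimum is $B(m,2)$ at price 11 and $B(c,3)$ at price 9, so the larger facility abandons $m$. At price 9, raising $w_m$ to 2 reduces the optimal radius from 3 to 2.

Section 2 proves nestedness in hyperconvex spaces. Section 3 proves the converse and obtains the main result, Theorem 3.6. Section 4 treats approximately optimal nested facilities on graphs.

## 2. ON HYPERCONVEX SPACES

We begin with an exchange inequality. It resembles translation submodularity in discrete convex analysis [13].

**Proposition 2.1.** *Let $X$ be hyperconvex, $x,y\in X$ and $0\le r\le s$. There are points $x',y'$ with $d(x,y')\le s-r$ and $d(x',y)\le s-r$ such that, for all $v\in X$,*

$$d(v,B(x',r))+d(v,B(y',s))\le d(v,B(x,r))+d(v,B(y,s)).\tag{2.1}$$

*Proof.* Put $t:=s-r$ and $\chi(\xi):=\max\{-t,\min\{\xi,t\}\}$. The function $\chi$ is odd, and $\chi(\xi)-\chi(\zeta)$ always lies between $0$ and $\xi-\zeta$. For $v\in X$, define

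$$D_v:=d(v,y)-d(v,x),\qquad p_v:=d(v,x)+\chi(D_v),\qquad q_v:=d(v,y)-\chi(D_v).$$

The number $\chi(D_u)+\chi(D_v)=\chi(D_u)-\chi(-D_v)$ lies between $0$ and $D_u+D_v$. Hence both $p_u+p_v$ and $q_u+q_v$ lie between $d(u,x)+d(v,x)$ and $d(u,y)+d(v,y)$, and so both are at least $d(u,v)$.

Hyperconvexity gives points $y'$ and $x'$ with $d(v,y')\le p_v$ and $d(v,x')\le q_v$ for all $v$. In particular, $d(x,y')\le p_x\le t$ and $d(y,x')\le q_y\le t$.

Fix $v$, and let $P:=d(v,x)-r$ and $Q:=d(v,y)-s=P+D_v-t$. The number $p_v-s=P+\chi(D_v)-\chi(t)$ lies between $P$ and $Q$, and $(p_v-s)+(q_v-r)=P+Q$. Convexity of $\xi\mapsto\xi^+$ yields $(p_v-s)^++(q_v-r)^+\le P^++Q^+$, which implies (2.1). □

**Theorem 2.2** (Nestedness property). *Let $X$ be a proper hyperconvex space with a demand $w$. Every $r_0$-1-median belongs to a family of $r$-1-medians $B(x_r,r)$, $r\ge0$, such that $d(x_r,x_s)\le|r-s|$. In particular, $B(x_r,r)\subseteq B(x_s,s)$ for $r\le s$.*

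*Proof.* Let $M_r$ be the compact set of centers of $r$-1-medians. Take $r\le s$, $x\in M_r$ and $y\in M_s$. Summing (2.1) with the weights $w_v$ shows that $x'\in M_r$ and $y'\in M_s$. Thus each point of either set is within $s-r$ of the other set.

Starting at the given center and proceeding to larger and to smaller radii, we can therefore meet the required conditions for any finite set of radii. These conditions are closed in the compact space $\prod_{r\ge0}M_r$, so they can all be met at once. □

The point $x_0$ is a 1-median, so Theorem 2.2 contains [15, Corollary 3.3]. The construction in Proposition 2.1 also preserves integrality. Hence the theorem holds, with vertices as centers and customers and with integer radii, in every finite unweighted graph whose vertex balls have the Helly property.

## 3. ON GENERAL GEODESIC SPACES

In Propositions 3.1–3.5 we assume that **$X$ admits no radius paradox**. We first show that its metric is convex in a weak sense. We then use this convexity to move a common point of several balls into one more ball.

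**Proposition 3.1.** *For every demand $w$, every local minimizer of $\Phi_w$ is a 1-median.*

*Proof.* Suppose that $x$ is a local minimizer but not a global one. We construct a demand for which a small ball away from $x$ is cheaper than every ball of radius zero, while no ball containing $x$ is.

*Step 1: two isolated medians.* The quotient $(\Phi_w(x)-\Phi_w(z))/d(x,z)$ is nonpositive near $x$ and outside a bounded set. It therefore attains a maximum $\sigma>0$. Put $u:=w+\sigma\mathbf 1_x$, and let $U$ be its total weight. Then $x$ is a 1-median for $u$, it is not the only one, and $\Phi_u(z)-\Phi_u(x)\ge\sigma d(x,z)$ near $x$.

Among the other 1-medians for $u$, choose $y$ nearest to $x$. Put $L:=d(x,y)$, $w^0:=u+2U(\mathbf 1_x+\mathbf 1_y)$ and

$$E(z):=\Phi_{w^0}(z)-\Phi_{w^0}(x)=\Phi_u(z)-\Phi_u(x)+2U\big(d(x,z)+d(z,y)-L\big).$$

The function $E$ is nonnegative and vanishes exactly at $x$ and $y$. Choose $\eta>0$ such that all customers of $w^0$ other than $y$ are at distance at least $4\eta$ from $y$. In particular, $L\ge4\eta$. The bound near $x$, compactness, and the linear growth of $E$ give a constant $c\in(0,U/2]$ with

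$$E(z)\ge2c\,d(x,z)\quad\text{whenever } d(z,y)\ge\eta.\tag{3.1}$$

*Step 2: splitting the customer $y$.* Let $\gamma$ be a unit-speed shortest path from $y$ to $x$, and put $q(s):=E(\gamma(s))/s$. Since $\Phi_u$ is $U$-Lipschitz, $0\le q\le U$. There are arbitrarily small $s$ with

$$q(s)<q(2s)+c/2,$$

because otherwise repeated halving would make $q$ unbounded. Fix such an $s$, so small that $2s\le\eta$ and that $\lambda:=2s/L$ satisfies $2\lambda U\le c$. Put $p:=\gamma(2s)$, $m:=\gamma(s)$ and

$$\Delta(z):=d(p,z)-(1-\lambda)d(y,z)-\lambda d(x,z).$$

The function $\Delta$ is 2-Lipschitz and vanishes at $x$ and $y$. Moreover,

$$\Delta(p)=2\Delta(m)=-4s(1-\lambda)\le-3s,\qquad \Delta(z)\ge\lambda\big(d(y,z)-L-d(x,z)\big)\ge-2\lambda d(x,z).$$

Let

$$\tau:=\inf\{E(z)/|\Delta(z)|:\Delta(z)<0\}.$$

Taking $z=p$ gives $\tau\le2sU/(3s)<U$. Hence

$$w^*:=w^0+\tau\big(\mathbf 1_p-(1-\lambda)\mathbf 1_y-\lambda\mathbf 1_x\big)$$

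is a demand of total weight $5U$ with $w^*_x,w^*_y\ge U$. The function $E^*:=E+\tau\Delta$ equals $\Phi_{w^*}-\Phi_{w^*}(x)$, and it is nonnegative by the choice of $\tau$. From (3.1) we obtain

$$E^*(z)\ge c\,d(x,z)\quad\text{whenever } d(z,y)\ge\eta.\tag{3.2}$$

Write $\varrho(z):=\min\{d(z,y),d(z,p)\}$. We claim that some point $z^*$ satisfies

$$d(z^*,y)<\eta\quad\text{and}\quad E^*(z^*)<\tfrac c2\,\varrho(z^*).\tag{3.3}$$

*Case 1.* $E^*(p)=0$. Then

$$E^*(m)=E^*(m)-\tfrac12E^*(p)=E(m)-\tfrac12E(p)=s\big(q(s)-q(2s)\big)<cs/2,$$

so we can take $z^*=m$.

*Case 2.* $E^*(p)>0$. By the definition of $\tau$, there are points $z_n$ with $\Delta(z_n)<0$ and $E^*(z_n)/|\Delta(z_n)|\to0$. They differ from $x$ and $y$. The Lipschitz bound on $\Delta$ gives

$$E^*(z_n)/d(z_n,x)\to0\quad\text{and}\quad E^*(z_n)/d(z_n,y)\to0.$$

By (3.2), $d(z_n,y)<\eta$ for large $n$. Thus $E^*(z_n)\to0$, and so $z_n$ eventually stays a fixed positive distance away from $p$. Therefore $E^*(z_n)/\varrho(z_n)\to0$, which proves (3.3).

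*Step 3: the paradox.* At the price $\alpha:=5U-c/2$ we have

$$F_{w^*,\alpha}(z,r)-\Phi_{w^*}(x)=E^*(z)+\sum_v w^*_v\,(r-d(v,z))^+-\tfrac c2\,r.\tag{3.4}$$

This is nonnegative when $r=0$. It is negative at $(z^*,\varrho(z^*))$ by (3.3), because no customer is closer to $z^*$ than $\varrho(z^*)$. Hence all optimal radii for $w^*$ are positive.

Now let $B(z,r)$ contain $x$. If $d(z,y)\ge\eta$, the first two terms on the right of (3.4) add up to at least $c\,d(x,z)+U(r-d(x,z))\ge cr$. If $d(z,y)<\eta$, then $r\ge3\eta$, and the customer $y$ alone contributes at least $U(r-\eta)\ge cr$. In both cases (3.4) is at least $cr/2$, whereas it vanishes at $(x,0)$.

By (1.2), the only optimal radius for $w^*+\alpha\mathbf 1_x$ is therefore zero. This is a radius paradox. □

For graphs, Bandelt and Chepoi [2] related the property in Proposition 3.1 to weak convexity of the median functions. The first half of the next proof is a continuous counterpart of their result. The second half uses the approachability argument of Blackwell [4] to obtain the convexity inequality of Takahashi [20].

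**Proposition 3.2.** *For $a,b\in X$, $\lambda\in[0,1]$ and a finite set $V\subseteq X$, there is a point $z$ with*

$$d(v,z)\le(1-\lambda)d(v,a)+\lambda d(v,b)\quad\text{for all } v\in V.$$

*Proof.* We may assume that $L:=d(a,b)>0$.

*Step 1.* We show that for any finitely supported $w\ge0$ and any $\mu\in(0,1]$, some point $z$ satisfies

$$d(a,z)=\mu L,\qquad d(z,b)=(1-\mu)L,\qquad \Phi_w(z)\le(1-\mu)\Phi_w(a)+\mu\Phi_w(b).\tag{3.5}$$

The case $\mu=1$ is trivial, so let $\mu<1$. For $M>\sum_vw_v$, put $\Psi:=\Phi_w+Md(b,\cdot)$ and $\sigma_0:=(\Psi(a)-\Psi(b))/L>0$. The function $\Psi+\sigma_0d(a,\cdot)$ takes the value $\Psi(a)$ at both $a$ and $b$.

Suppose that it exceeds this value on the whole compact sphere $\Sigma:=\{z:d(a,z)=\mu L\}$. Then, for some $\sigma_1>\sigma_0$, the function $\Psi+\sigma_1d(a,\cdot)$ is also larger on $\Sigma$ than at $b$. Let $y_0$ minimize the first function subject to $d(a,\cdot)\le\mu L$, and let $y_1$ minimize the second subject to $d(a,\cdot)\ge\mu L$.

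Neither point lies on $\Sigma$. So both are local minimizers, and by Proposition 3.1 they are global minimizers. Adding the two optimality inequalities gives $(\sigma_1-\sigma_0)(d(a,y_1)-d(a,y_0))\le0$, a contradiction.

Thus some $z_M\in\Sigma$ satisfies $\Psi(z_M)\le(1-\mu)\Psi(a)+\mu\Psi(b)$, that is,

$$\Phi_w(z_M)+M\big(d(z_M,b)-(1-\mu)L\big)\le(1-\mu)\Phi_w(a)+\mu\Phi_w(b).$$

The coefficient of $M$ is nonnegative. Hence any limit point of $z_M$ as $M\to\infty$ satisfies (3.5).

*Step 2.* Fix $N$. We construct points $z_0=a,z_1,\dots,z_N=b$ with $d(z_k,b)=(1-k/N)L$, and we control the errors

$$e^k_v:=d(v,z_k)-(1-k/N)\,d(v,a)-(k/N)\,d(v,b),\qquad v\in V.$$

Given $z_k$, obtain $z_{k+1}$ from Step 1 applied to the pair $z_k,b$, with $\mu=1/(N-k)$ and $w_v=(e^k_v)^+$. Then $d(z_k,z_{k+1})=L/N$ and

$$\sum_vw_ve_v^{k+1}\le(1-\mu)\sum_vw_ve_v^k\le\sum_vw_ve^k_v.$$

The increments $\xi_v:=e_v^{k+1}-e_v^k$ thus satisfy $|\xi_v|\le2L/N$ and $\sum_vw_v\xi_v\le0$. Consequently,

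$$\sum_v\big((e_v^{k+1})^+\big)^2\le\sum_v(w_v+\xi_v)^2\le\sum_v\big((e_v^k)^+\big)^2+4|V|L^2/N^2.$$

It follows that $e^k_v\le2L\sqrt{|V|/N}$ for all $k$ and $v$. A limit point of $z_{\lfloor\lambda N\rfloor}$ as $N\to\infty$ is the required point. □

For the next three propositions, fix $v\in X$ and call $h(x):=d(v,x)$ the *height* of $x$. We say that $x$ has *clearance $r$* if some $p\in B(x,r)$ satisfies $h(p)\ge h(x)+r$. Equality then holds, so a shortest path from $v$ to $x$ can be prolonged by $r$.

**Proposition 3.3.** *Let $x$ have clearance $r>0$, and let $S\subseteq B(x,r)$ be finite and nonempty. Suppose that $H>2r$ and $h\le H$ on $S$. Then there is a point $z$ with $S\subseteq B(z,r)$ and $h(z)\le H-r$.*

*Proof.* For $\rho\ge r$, put

$$\varphi(\rho):=\rho+\min\{h(z):S\subseteq B(z,\rho)\}.$$

This function is convex by Proposition 3.2, and $z=v$ gives $\varphi(H)=H$. We must show that $\varphi(r)\le H$. Suppose that $\varphi(r)>H$. Then convexity gives $\varphi(H/2)<\varphi(r)$.

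Consider the demand $w:=\mathbf 1_v+2\sum_{a\in S}\mathbf 1_a$ and a price $\alpha\in(2,3)$. By (1.2), all optimal balls contain $S$. The best ball of radius $H/2$ containing $S$ costs

$$(\alpha-2)H/2+\max\{\varphi(H/2),H\}.$$

Fix $\alpha$ so close to 2 that this cost is less than $\varphi(r)$.

Let $B(z,\rho)\supseteq S$ with $\rho\le r$. Then $h(z)\ge\varphi(r)-r>r$. Moving $z$ towards $v$ by $r-\rho$ shows that $\varphi(r)\le h(z)+\rho$. The cost of $B(z,\rho)$ is therefore $\alpha\rho+h(z)-\rho\ge\varphi(r)$. So every optimal radius for $w$ exceeds $r$.

Now let $p$ witness the clearance of $x$, and pass to the demand $w+2\mathbf 1_p$. An optimal ball of radius $\rho$ contains $p$, so it costs at least $(\alpha-2)\rho+h(p)$. The ball $B(x,r)$ contains $S\cup\{p\}$ and has $h(x)>r$, so it costs exactly $(\alpha-2)r+h(p)$. Hence every optimal radius is now at most $r$. This is a radius paradox. □

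A general point need not have any clearance. However, a point that has just been moved towards $v$ has a little, and the next proof amplifies it.

**Proposition 3.4.** *Let $h(x)>2r>0$, and let $S\subseteq B(x,r)$ be finite with $h\le h(x)$ on $S$. Then there is a point $z$ with $S\cup\{x\}\subseteq B(z,r)$ and $h(z)=h(x)-r$.*

*Proof.* We may assume that $x\in S$. Let $\kappa:=r/N$, where $N$ is so large that $H:=h(x)-\kappa>2(r+2\kappa)$. Move each $a\in S$ towards $v$ by $\min\{\kappa,h(a)\}$, and call the result $a'$. Then $h(a')\le H$ and $d(x',a')\le(N+2)\kappa$.

For each $a\in S$ there is a sequence $x'=a_0,a_1,\dots,a_{N+2}=a'$ with steps of length at most $\kappa$ and heights at most $H$. To obtain $a_{k+1}$, apply Proposition 3.2 to the pair $a_k,a'$ with $\lambda=1/(N+2-k)$ and $V=\{a_k,a',v\}$. For $a=x$ the sequence is constant, so each set $S_k:=\{a_k:a\in S\}$ contains $x'$.

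We find by induction points $z_k$, $0\le k\le N+2$, with

$$S_k\subseteq B(z_k,k\kappa)\quad\text{and}\quad h(z_k)\le H-k\kappa.$$

Take $z_0=x'$. Given $z_k$, the ball $B(z_k,(k+1)\kappa)$ contains both $S_{k+1}$ and $x$. Since $h(x)=H+\kappa\ge h(z_k)+(k+1)\kappa$, the point $z_k$ has clearance $(k+1)\kappa$. Proposition 3.3 then gives $z_{k+1}$.

Finally, $S\subseteq B(z_{N+2},r+3\kappa)$ and $h(z_{N+2})\le h(x)-r$. Let $z$ be a limit point as $N\to\infty$. Then $S\subseteq B(z,r)$, and $d(x,z)\le r$ forces $h(z)=h(x)-r$. □

Proposition 3.4 plays the role that dominated vertices play in the dismantling of Helly graphs (see Bandelt and Pesch [3]). We now apply the last two propositions at a small scale.

**Proposition 3.5.** *If the balls $B(a_i,r_i)$, $i=1,\dots,n$, have a common point, then they have a common point $z$ with $h(z)\le\max_i\,(h(a_i)-r_i)^+$.*

*Proof.* Fix $\delta>0$ and put $n_i:=\lfloor r_i/\delta\rfloor+1$. Form an abstract tree from $n$ paths with $n_1,\dots,n_n$ edges that share one end, the *root*. Their other ends are the *terminals*. A *placement* maps the nodes to $X$ so that adjacent nodes are within distance $\delta$. By assumption, there is a placement with the $i$-th terminal at $a_i$ for each $i$.

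Call a point *good* if it has height at most $2\delta$ or clearance $\delta$. Since $X$ is proper, the good points form a closed set.

We first make all nodes good. Process the nodes of initial height greater than $2\delta$ in nonincreasing order of that height. Move each of them by Proposition 3.4, with $r=\delta$ and with $S$ the set of current positions of its neighbors.

The proposition applies when the node at $x$ is processed. An unprocessed neighbor has height at most $h(x)$. A processed neighbor started at height at most $h(x)+\delta$ and has been lowered by $\delta$. The new position has clearance $\delta$, as witnessed by $x$. At the end all nodes are good, and the $i$-th terminal is within $\delta$ of $a_i$ and is no higher than $a_i$.

Keep these terminal positions fixed. Among all placements at good points, choose one of least total height; it exists by compactness. Consider a nonterminal node at a point $x$ with $h(x)>2\delta$, so that $x$ has clearance $\delta$. Let $S$ be the set of positions of its neighbors, and put $H:=\max\{3\delta,\max_Sh\}$.

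Proposition 3.3 gives a point $z$ within $\delta$ of all of $S$ with $h(z)\le H-\delta$. This point is good, because either $H=3\delta$ or a highest neighbor witnesses its clearance. By minimality, $H-\delta\ge h(x)>2\delta$. Hence the node has a neighbor of height at least $h(x)+\delta$.

If the root is higher than $2\delta$, follow such neighbors from the root. No node is repeated, so the walk runs along one path to its terminal, say the $i$-th. The root then has height at most $h(a_i)-n_i\delta\le h(a_i)-r_i$.

In all cases, the root has height at most $\max\{2\delta,\max_i(h(a_i)-r_i)\}$, and it lies within $r_i+2\delta$ of each $a_i$. A limit point as $\delta\to0$ is as required. □

We now drop the standing assumption and combine the results.

**Theorem 3.6** (Characterization). *For a proper geodesic space $X$, the following are equivalent.*

(i) *$X$ is hyperconvex.*

(ii) *For every demand there are $r$-1-medians $B(x_r,r)$, $r\ge0$, with $d(x_r,x_s)\le|r-s|$.*

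(iii) *For every demand and all $0\le r<s$, some $r$-1-median is a subset of some $s$-1-median.*

(iv) *For every demand and all $\alpha>\alpha'>0$, some extensive 1-median at price $\alpha$ is a subset of some extensive 1-median at price $\alpha'$.*

(v) *$X$ admits no radius paradox.*

*Proof.* Theorem 2.2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If $r$ is an optimal radius, then every $r$-1-median is an extensive 1-median. Hence (iii)⇒(iv) follows from (1.1).

(iv)⇒(v). We use an increasing-differences argument in the manner of Topkis [22]. Let $w^\tau:=w+\tau\mathbf 1_p$ for $0\le\tau\le\mu$, and put $w':=w^\mu$.

The function $\tau\mapsto g_{w^\tau}(\alpha)$ is a minimum of affine functions, and it is Lipschitz because the optimal balls stay in a bounded set. Wherever it is differentiable, its derivative equals $d(p,B)$ for *every* optimal ball $B$. For $t>0$, condition (iv) therefore shows that $g_{w^\tau}(\alpha+t)-g_{w^\tau}(\alpha)$ has a nonnegative derivative for almost all $\tau$.

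Let $B(x_t,r_t)$ be optimal for $w$ at price $\alpha+t$, and let $r'$ be an optimal radius for $w'$ at price $\alpha$. Then

$$tr_t\le g_w(\alpha+t)-g_w(\alpha)\le g_{w'}(\alpha+t)-g_{w'}(\alpha)\le tr'.$$

A limit point of $(x_t,r_t)$ as $t\to0$ is optimal for $w$ at price $\alpha$, and its radius is at most $r'$.

(v)⇒(i). Consider balls that satisfy the pairwise inequalities in the definition of hyperconvexity. Suppose that $n$ of them, $B(a_i,r_i)$, have a common point, and let $B(v,r)$ be another. Then $d(v,a_i)-r_i\le r$ for all $i$, so Proposition 3.5 gives a point common to all $n+1$ balls. By induction, every finite subfamily has a common point. By compactness, so does the whole family. □

**Corollary 3.7.** *With customers allowed at arbitrary points, conditions (ii)–(v) hold on a network $A(G)$ if and only if $G$ is a tree. They hold in a finite-dimensional real normed space if and only if its unit ball is a parallelotope.*

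*Proof.* Balls in a tree are subtrees, and subtrees have the Helly property. If $G$ is not a tree, take three equally spaced points on a shortest cycle, of length $\ell$. The arcs of length $\ell/3$ between them are the unique shortest paths. So the three balls of radius $\ell/6$ about them meet pairwise but have no common point.

The second statement follows from Nachbin's theorem [14] that a finite-dimensional real normed space is hyperconvex exactly when its unit ball is a parallelotope. □

Thus nestedness holds for the $l_\infty$-norm in every finite dimension and for the $l_1$-norm in the plane. It fails for the $l_1$-norm in dimension three and for the Euclidean plane.

**Example 3.8.** In the Euclidean plane, put weight 2 at each of $(\pm1,0)$ and weight 1 at $(0,3)$, and let $\alpha=3$. By (1.2), an optimal disk of radius $r$ contains $(\pm1,0)$. Its cost is therefore at least

$$2r+3-\sqrt{r^2-1}\ \ge\ 3+\sqrt3 .$$

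Equality requires $r=2/\sqrt3$, and it is attained with the center $(0,1/\sqrt3)$.

Now add a customer of weight 2 at $(0,-1)$, which lies outside this disk. An optimal disk then has $r\ge1$ and costs at least $3r+(4-2r)$. The unit disk centered at the origin costs 5, so the optimal radius falls to 1.

## 4. ON GENERAL GRAPHS

By Corollary 3.7, nested facilities on graphs with cycles cannot always be optimal. We determine the worst-case loss. The upper bound is a short consequence of the matching lemma of Gkatzelis *et al.* [7], and we include the plurality veto proof of that lemma due to Kizilkaya and Kempe [9]. The new part is the lower bound, which applies even though the center is free to move.

**Proposition 4.1.** *For every demand $w$ there is a customer $x$ such that $F_{w,\alpha}(x,2r)\le2F_{w,\alpha}(y,r)$ for all $y$, $r$ and $\alpha$.*

*Proof.* Give each customer $v$ a budget and a score, both equal to $w_v$. While some $v$ has a positive budget, choose a customer $u$ farthest from $v$ among those of positive score. Subtract the same amount $\pi_{vu}$ from the budget of $v$ and the score of $u$, so that one of them becomes zero. The process stops after finitely many steps, and the row sums and column sums of $\pi$ both equal $w$.

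Let $x$ be the customer whose score vanishes last. Whenever $\pi_{vu}>0$ we have $d(v,x)\le d(v,u)$, and hence

$$(d(v,x)-2r)^+\le(d(v,y)-r)^++(d(u,y)-r)^+.$$

Multiply by $\pi_{vu}$, sum over $v$ and $u$, and add $2\alpha r$. □

**Proposition 4.2.** *For every $\theta\in[1,2)$ there are a network with positive vertex weights $w$ and prices $\alpha_0>\dots>\alpha_k$ with the following property. In every chain of facilities $B_0\subseteq\dots\subseteq B_k$, some $B_i$ costs more than $\theta g_w(\alpha_i)$ at price $\alpha_i$.*

*Proof.* Choose $k$ with $2k/(k+1)>\theta$, and put $D_i:=k+i$ for $0\le i\le k$. The graph has *hubs* $c_0,\dots,c_k$ and disjoint two-element sets $V_0,\dots,V_k$ of *ordinary* vertices. Join $c_j$ to each vertex of $V_0\cup\dots\cup V_j$ by an edge of length $D_j$.

For a large number $K$, give weight $K^{-2i}$ to the vertices of $V_i$ and weight $K^{-2k-2}$ to the hubs. Set $\alpha_i:=K^{-2i-1}$. The ball $B(c_i,D_i)$ shows that

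$$g_w(\alpha_i)\le\alpha_i\big(D_i+O(1/K)\big),$$

where the implied constants depend only on $k$.

Suppose that a chain is within the factor $\theta$ at every price $\alpha_i$. Then $B_i$ has radius at most $\theta D_i+O(1/K)$, and it lies within $O(1/K)$ of both vertices of $V_i$. Increase all radii by one common amount of order $1/K$. This replaces the balls by their neighborhoods of equal width, so the inclusions are preserved. For large $K$ we obtain nested balls $B_i=B(y_i,r_i)\supseteq V_i$ with $r_i<2kD_i/(k+1)$. In particular,

$$r_i<2D_i\quad(i\le k),\qquad r_{i+1}<2D_i\quad(i<k).\tag{4.1}$$

A shortest path to a vertex $u'\in V_i$ from another ordinary vertex ends with two edges at a hub of index at least $i$. Its length is therefore at least $2D_i$. This gives the following fact.

(∗) Let $y$ lie on an edge $(c_j,u)$ at distance $t$ from $c_j$, and let $u'\in V_i\setminus\{u\}$. If $d(y,u')<2D_i$, then $j\ge i$ and $d(y,u')=t+D_j$.

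For each $i$, choose an edge $(c_{j(i)},u_i)$ that contains $y_i$, at distance $t_i$ from the hub. By (∗) and (4.1), we have $j(i)\ge i$ and $r_i\ge t_i+D_{j(i)}$. Hence $B_i$ contains all edges at $c_{j(i)}$.

Now $j(k)=k$, while $j(0)\ne k$ because $r_0<2D_0=D_k$. So there is an $i$ for which $j:=j(i)$ and $j':=j(i+1)$ differ. Take $u'\in V_i\setminus\{u_{i+1}\}$. The edge $e=(c_j,u')$ lies in $B_i\subseteq B_{i+1}$. By (4.1) and (∗),

$$d(y_{i+1},u')=t_{i+1}+D_{j'}.$$

A path from $y_{i+1}$ to $c_j$ passes through an ordinary vertex, so

$$d(y_{i+1},c_j)\ge D_{j'}-t_{i+1}+D_j.$$

Since $y_{i+1}$ is not interior to $e$, the point of $e$ farthest from it is at distance

$$\tfrac12\big(d(y_{i+1},u')+d(y_{i+1},c_j)+D_j\big)\ge D_j+D_{j'}>2D_i>r_{i+1}.$$

This contradicts $e\subseteq B_{i+1}$. □

Choose an optimal radius $r_\alpha$ for each price, and let $x$ be the customer from Proposition 4.1. The balls $B(x,2r_\alpha)$ are nested by (1.1). Together with Proposition 4.2, this proves the following result.

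**Theorem 4.3.** *For every network and every demand, there is a nested family of facilities, one for each price, whose costs are at most twice the optimal costs. The facilities can be taken concentric. No factor smaller than 2 is valid for all networks, even if the centers are allowed to move.*

## 5. CONCLUSIONS

The nestedness observed on trees in [15] comes from the Helly property of balls. In a proper geodesic space, this property is equivalent to nestedness of optimal balls for all demands, and also to the absence of a radius paradox. On general networks, the worst-case cost of requiring nestedness is exactly a factor 2.

Three questions remain open. The first is the best approximation factor for nested facilities in Euclidean space. The second is to characterize the networks with given edge lengths that have the nestedness property when customers are confined to the vertices. The third is whether Theorem 3.6 has an analogue for spaces that are not proper, where optimal balls need not exist.
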